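# An Exact Criterion for the Generalized Optimality Equations at Infinite Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ortega and Braun solved the free energy of a decision tree with node-specific inverse temperatures by backward induction from a finite horizon. We determine when this solution extends to an infinite horizon, with no discounting and with unbounded utilities. Let the inverse temperatures lie in $[-b,a]$, and let $w_n$ be the distance between the upper and lower $e^{-n}$-quantiles of a utility law with suitable exponential moments. The generalized optimality equations have a unique solution on every tree with this law if and only if $\sum_n \exp(-\frac{ab}{a+b}w_n)=\infty$. The same criterion decides whether the free energy always has a value and whether backward induction always converges. The threshold lies at doubly exponential tails, so Gaussian laws fail it. On finite trees, the partial sums give two-sided, horizon-free bounds on the influence of rare trajectories. The criterion also decides uniqueness for quadratic backward stochastic differential equations with nonconvex generators of bounded curvature.

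## 1 Introduction

Decision trees are classically evaluated with a maximum at the nodes of the agent, a minimum at the nodes of an adversary, and an expectation at chance nodes. Ortega and Braun (2012) obtained all three operations as limits of one free energy principle, in which each node has its own inverse temperature. Their main theorem solves this principle on a tree of finite depth. The resulting backward recursion, the *generalized optimality equations*, has Expectimax, Minimax and Expectiminimax as limit cases.

Many interactions have no last move, and then the recursion may fail to determine anything. Suppose two players alternate, with inverse temperatures $\beta_t=(-1)^{t+1}$. The uncontrolled play stops at each move with probability $1/2$, and a player who stops at move $t$ pays $c\log t$ to the other. If $V_t$ is the value before move $t$, then $y_t=\sqrt2\,e^{\beta_tV_t}$ satisfies
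$$y_t=\frac{t^{-c}}{\sqrt2}+\frac1{y_{t+1}}.$$
By the Seidel–Stern theorem, a continued fraction with unit numerators and positive partial denominators converges exactly when these denominators have infinite sum (Lorentzen and Waadeland, 1992). So the value is determined for $c\le1$ and undetermined for $c>1$, although the payoff has all exponential moments.

Later work on the equations and on related games treats finite horizons, discounted payoffs, or mean payoffs on finite graphs (Ortega et al., 2015; Grill et al., 2019; Savas et al., 2019; Akian et al., 2019). The results closest to ours concern the continuous-time analogue, a backward stochastic differential equation (BSDE) with a quadratic generator. Kobylanski (2000) proved existence and uniqueness for bounded terminal values. Briand and Hu (2006) proved existence under exponential moments. Uniqueness for unbounded terminal values is known for convex or concave generators (Briand and Hu, 2008; Delbaen et al., 2011), which correspond to inverse temperatures of one sign. The nonconvex results we know of need further structure, such as regular dependence on a forward diffusion (Briand and Richou, 2019) or an extended convexity condition (Fan et al., 2020). To our knowledge, it has been open whether exponential moments alone give uniqueness without convexity.

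This paper finds the exact condition on the law of the utility under which the solution of Ortega and Braun extends to all infinite trees. The same condition holds in continuous time. It gives a class of unbounded terminal values for which uniqueness needs neither convexity nor regularity, and it shows that exponential moments are not enough. The proofs are collected in the appendix.

## 2 Free Energy

### 2.1 Equilibrium Distribution

For a base distribution $Q$, a utility $U$ and an inverse temperature $\alpha\neq0$, put
$$\mathcal F^Q_\alpha(U)=\frac1\alpha\log\mathbf E_Q\,e^{\alpha U},\qquad \mathcal F^Q_0(U)=\mathbf E_QU.$$
This quantity is nondecreasing in $\alpha$ and in $U$. By the Donsker–Varadhan formula (Dupuis and Ellis, 1997), it is the supremum if $\alpha>0$, and the infimum if $\alpha<0$, of the free energy
$$\mathbf E_PU-\frac1\alpha\mathrm{KL}(P\|Q)\tag{1}$$
over distributions $P$ of finite divergence. On a finite set the extremum is attained by the equilibrium distribution $P\propto Qe^{\alpha U}$. For this $P$ and any function $D$, substitution gives
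$$\mathcal F^Q_\alpha(U+D)=\mathcal F^Q_\alpha(U)+\mathcal F^P_\alpha(D).\tag{2}$$

### 2.2 Resource Costs

Fix resource bounds $a,b\in(0,\infty)$ for the agent and the adversary, and let
$$\kappa=\frac{ab}{a+b}.$$
We call a utility $U$, or its law, *regular* if $\mathbf E_Q[e^{paU}+e^{-pbU}]<\infty$ for some $p>1$.

Forcing an event of base probability $e^{-n}$ costs $n$ nats of information. The $e^{-n}$-quantiles of $U$ therefore describe the utilities that this amount of information can reach.

**Definition 1 (Tail Series).** Let $\mu$ be a regular law, with quantile function $q(s)=\inf\{u:\mu(-\infty,u]\ge s\}$. For $n\ge1$ and $1\le N\le\infty$, put
$$q_n^-=q(e^{-n}),\qquad q_n^+=q(1-e^{-n}),\qquad w_n=q_n^+-q_n^-,\qquad S_N=\sum_{n=1}^Ne^{-\kappa w_n}.$$
A utility $U$ is *$\mu$-dominated* if $Q(U>q_n^+)\le e^{-n}$ and $Q(U<q_n^-)\le e^{-n}$ for all $n$.

The sequence $w_n$ is nonnegative and nondecreasing. Every utility with law $\mu$ is $\mu$-dominated, and every $\mu$-dominated utility is regular, by (13) below.

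The series diverges for bounded laws. It also diverges if $\int\exp(\eta e^{2\kappa|u|})\,d\mu<\infty$ for some $\eta>0$, because Markov's inequality then gives $e^{-\kappa w_n}\ge\eta/(n+C)$. For a symmetric law with tails of order $\exp(-e^{\lambda u})$, it diverges exactly when $\lambda\ge2\kappa$. For a nondegenerate Gaussian law it converges, whatever $a$ and $b$ are.

## 3 General Decision Trees

The nodes of a *tree* are the finite words $x$ over a finite alphabet $\mathcal X$, and the root is the empty word $\varepsilon$. Each node has base probabilities $Q(y|x)>0$ for $y\in\mathcal X$ and an inverse temperature $\beta(x)\in[-b,a]$. It belongs to the agent, to the adversary or to chance according to whether $\beta(x)$ is positive, negative or zero. A utility is a measurable function $U$ of the infinite trajectory $x_1x_2\cdots$, and its law is taken under $Q$.

The setting of Ortega and Braun is that of a *finite horizon*, where $U=\sum_{t\le T}R(x_t|x_{<t})$ depends on the first $T$ moves only. We include the rewards already collected in the value of a node. This removes $R$ from their equations and changes nothing else.

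### 3.1 Free Energy for Infinite Decision Trees

**Definition 2 (Solution).** A real function $V$ on the nodes is a *solution* for $U$ if
$$V(x)=\mathcal F^{Q(\cdot|x)}_{\beta(x)}\bigl(y\mapsto V(xy)\bigr)\quad\text{at every node }x,\tag{3}$$
$$V(x_{\le t})\to U\quad Q\text{-a.s.},\qquad \mathbf E_Q\sup_t\bigl(e^{aV(x_{\le t})}+e^{-bV(x_{\le t})}\bigr)<\infty.\tag{4}$$
Its *equilibrium policy* is
$$P(y|x)=Q(y|x)\exp\bigl\{\beta(x)[V(xy)-V(x)]\bigr\}.\tag{5}$$

Some integrability is needed in (4) even on a tree of chance nodes, since a nonzero martingale can tend to zero. At finite horizon the solution is unique, and (3) and (5) are the formulas of Ortega and Braun.

To state the variational problem, let each player plan for an arbitrary finite time. A *plan* $\pi$ of the agent, or $\sigma$ of the adversary, assigns a distribution to each node of that player and differs from $Q$ at finitely many nodes only. Two plans, together with $Q$ at the chance nodes, define a law $P$. The free energy from the node $x$ is
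$$F_x[\pi,\sigma]=\mathbf E_P\Bigl[\,U-\sum_{t>|x|}\frac1{\beta(x_{<t})}\log\frac{P(x_t|x_{<t})}{Q(x_t|x_{<t})}\Bigm|x\Bigr],$$
where chance nodes are omitted from the sum. Its lower and upper values are
$$V^-(x)=\sup_\pi\inf_\sigma F_x[\pi,\sigma],\qquad V^+(x)=\inf_\sigma\sup_\pi F_x[\pi,\sigma].$$
We also write $\overline V(x)=\frac1a\log\mathbf E_Q[e^{aU}|x]$ and $\underline V(x)=-\frac1b\log\mathbf E_Q[e^{-bU}|x]$.

**Theorem 3.** *If $U$ is regular, then $V^-$ and $V^+$ are solutions, and every solution $V$ satisfies*
$$\underline V\le V^-\le V\le V^+\le\overline V.$$

Thus the equations have a unique solution exactly when the free energy has a value at every node. The two outer bounds are the tree version of the a priori estimates of Briand and Hu (2006).

### 3.2 Generalized Optimality Equations

We first ask how far the solution can move when the utility is changed on a rare set of trajectories. The answer applies at finite horizon as well, and it does not depend on the horizon.

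**Theorem 4.** *Let $\mu$ be regular and not a point mass. There are constants $c,C>0$, depending only on $\mu,a,b$, such that the following hold for every integer $N\ge1$.*

1. *On any tree, let $U,U'$ be $\mu$-dominated, with $Q(U\ne U')\le e^{-N}$. Then any solutions $V,V'$ for them satisfy*
$$|V(\varepsilon)-V'(\varepsilon)|\le Ce^{-cS_N}.$$
2. *On some binary tree there are such utilities, of finite horizon, with*
$$|V(\varepsilon)-V'(\varepsilon)|\ge ce^{-CS_N}.$$

The main theorem corresponds to $N=\infty$. An *approximation* of $U$ is a sequence of utilities $U_T$ of horizon $T$ such that $U_T\to U$ almost surely and $\sup_T(e^{aU_T}+e^{-bU_T})$ is integrable under $Q$. Examples are $\mathbf E_Q[U|x_{\le T}]$ for regular $U$, and partial sums of rewards that converge in this sense.

**Theorem 5.** *Let $\mu$ be a regular law, and consider all trees with a utility of law $\mu$. The following are equivalent.*

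1. *$\sum_{n\ge1}e^{-\kappa w_n}=\infty$.*
2. *On every such tree, the generalized optimality equations have exactly one solution.*
3. *On every such tree, $\sup_\pi\inf_\sigma F_x=\inf_\sigma\sup_\pi F_x$ at every node.*
4. *On every such tree, the finite-horizon solutions converge at every node, for every approximation of the utility.*

*If these hold, the solution in (2), the value in (3) and the limit in (4) of this list coincide. The finite-horizon policies converge to the equilibrium policy, and its trajectory law is equivalent to $Q$.*

*If the series converges, some binary tree with a utility of law $\mu$ has a continuum of solutions, with distinct values at the root.*

### 3.3 Continuous Time

Let $W$ be a Brownian motion on $[0,1]$ under $Q$, in any finite dimension, with its augmented filtration. A *generator* is a progressively measurable function $g(t,\omega,z)$ that is continuously differentiable in $z$ and satisfies $g(0)=0$, $\nabla g(0)=0$ and
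$$-\tfrac b2|z-z'|^2\le g(z)-g(z')-\nabla g(z')\cdot(z-z')\le\tfrac a2|z-z'|^2.\tag{6}$$
A solution of
$$Y_t=U+\int_t^1g(s,Z_s)\,ds-\int_t^1Z_s\cdot dW_s\tag{7}$$
consists of a continuous adapted $Y$ and a progressive $Z$ with $\int_0^1|Z_s|^2ds<\infty$ almost surely and $\mathbf E\sup_t(e^{aY_t}+e^{-bY_t})<\infty$.

**Theorem 6.** *Let $\mu$ be regular. If $S_\infty=\infty$, then (7) has at most one solution, for every generator and every terminal value of law $\mu$. If $S_\infty<\infty$, then for the deterministic generator*
$$g_0(z)=\tfrac12(az_1^2-bz_2^2),\qquad z\in\mathbb R^2,$$
*some terminal value of law $\mu$ admits a continuum of solutions. If $\mu$ has all exponential moments, so does $\sup_t|Y_t|$ for each of them.*

In particular, the generator $\frac12(z_1^2-z_2^2)$ with a suitable Gaussian terminal value has infinitely many solutions whose suprema have all exponential moments. Convexity therefore cannot be dropped from the uniqueness theorem of Briand and Hu (2008).

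## 4 Discussions & Conclusions

The tail series determines when backward induction on the free energy can be continued to an infinite horizon. The intuition for its form is that the information costs of the two players enter with opposite signs. The players can spend a great deal of information against each other while the value hardly moves. If the value is confined to an interval of length $w$, each nat spent ends this contest with probability at least of order $e^{-\kappa w}$. The series adds up these probabilities. When it converges, the equilibrium policy can put positive mass on trajectories that the base law ignores.

The criterion concerns all trees with a given utility law, so a particular tree may have a unique solution although the series converges. The exponents in Theorem 4 agree only up to constant factors. Unbounded inverse temperatures, and generators that depend on $Y$, are not covered here.

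## Appendix A. Proofs

### A.1 Proof of Theorem 3

*Outer bounds.* Let $V$ be a solution. Since $-b\le\beta\le a$, equation (3) makes $e^{aV}$ and $e^{-bV}$ submartingales under $Q$. Dominated convergence gives $\underline V\le V\le\overline V$. Conversely, every function between $\underline V$ and $\overline V$ satisfies (4), by martingale convergence and Doob's $L^p$ inequality.

*The values are solutions.* The chain rule for the divergence and (1) give $F_x[\pi,Q]\le\overline V(x)$ and $F_x[Q,\sigma]\ge\underline V(x)$. Hence $\underline V\le V^-\le V^+\le\overline V$. Moreover,
$$F_x=\sum_yP(y|x)F_{xy}-\frac1{\beta(x)}\mathrm{KL}\bigl(P(\cdot|x)\|Q(\cdot|x)\bigr),$$
with the last term absent at chance nodes. Plans can be chosen independently at $x$ and in the finitely many subtrees below it.

Let $G_x(\sigma)=\sup_\pi F_x[\pi,\sigma]$. At an agent or chance node, (1) gives $G_x=\mathcal F_{\beta(x)}^{Q(\cdot|x)}(y\mapsto G_{xy})$. The infimum over $\sigma$ passes inside by monotonicity and continuity. At an adversary node, minimize first in the subtrees and then over $\sigma(\cdot|x)$, using (1). In both cases $V^+$ satisfies (3). The argument for $V^-$ is symmetric.

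*Extremality.* We show that $V\le V^+$ for any solution $V$. Conditioning on a node preserves the hypotheses, so it suffices to treat the root.

Fix a plan $\sigma$. Let $P$ be the law under which the adversary follows $\sigma$ and the agent follows (5) at all its nodes. Let $I_T^+$ and $I_T^-$ be their expected costs $\sum\mathrm{KL}/|\beta|$ over the first $T$ moves. The sequence $I_T^-$ is bounded. Applying (1) at each node gives
$$\mathbf E_PV(x_{\le T})-I_T^++I_T^-\ge V(\varepsilon).\tag{8}$$
The divergence $H_T$ of $P$ from $Q$ on the first $T$ moves is at most $aI_T^++bI_T^-$. Thus $H_T\le a\mathbf E_PV(x_{\le T})+O(1)$. On the other hand, (1), the bound $V\le\overline V$ and Jensen's inequality give
$$pa\,\mathbf E_PV(x_{\le T})\le H_T+\log\mathbf E_Qe^{paU}.$$
Since $p>1$, the sequence $H_T$ is bounded, and so $\mathrm{KL}(P\|Q)<\infty$.

The variable $M=\sup_t\max\{\overline V(x_{\le t}),-\underline V(x_{\le t})\}$ satisfies $\mathbf E_Qe^{\kappa M}<\infty$. By (1), it is $P$-integrable. Put $U_T=\mathbf E_Q[U|x_{\le T}]$. Then $V(x_{\le T})-U_T$ is bounded in absolute value by $2M$ and tends to zero $P$-almost surely.

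Let $\pi_T$ follow (5) for $T$ moves and $Q$ afterwards. For large $T$, (8) gives
$$F_\varepsilon[\pi_T,\sigma]\ge V(\varepsilon)-\mathbf E_P[V(x_{\le T})-U_T]\longrightarrow V(\varepsilon).$$
Hence $V^+(\varepsilon)\ge V(\varepsilon)$. Symmetrically, $V^-\le V$. ∎

### A.2 Three Lemmas

We embed trees in Brownian motion, where stopping causes no overshoot. Put $t_k=1-2^{-k}$.

**Lemma 7.** *For every tree there is a trajectory $X$ of law $Q$, constructed from a planar Brownian motion, with the following property. Each solution $V$ for a regular utility $U$ yields a solution of (7) with generator $g_0$ and terminal value $U(X)$, such that $Y_{t_k}=V(X_{\le k})$ for all $k$.*

*Proof.* Suppose $X_{\le k}$ has been determined by time $t_k$, and let $\beta=\beta(X_{\le k})$. Choose a unit vector $\mathbf n$ with $a\mathbf n_1^2-b\mathbf n_2^2=\beta$, and put $B_t=\mathbf n\cdot(W_t-W_{t_k})$. Determine $X_{k+1}$ from $B_{t_{k+1}}$ by partitioning the line into intervals of probabilities $Q(\cdot|X_{\le k})$.

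Write $\mathbf E_t$ for conditional expectation at time $t$. On $[t_k,t_{k+1}]$ define
$$Y_t=\frac1\beta\log\mathbf E_t\,e^{\beta V(X_{\le k+1})},$$
or $Y_t=\mathbf E_tV(X_{\le k+1})$ if $\beta=0$. By (3), the pieces join continuously. Martingale representation with respect to $B$ and Itô's formula give $dY=-\frac\beta2\zeta^2dt+\zeta\,dB$ for some process $\zeta$. With $Z=\zeta\mathbf n$, this reads $dY=-g_0(Z)dt+Z\cdot dW$.

Monotonicity in $\beta$ and Theorem 3 give
$$e^{aY_t}\le\mathbf E_te^{aU},\qquad e^{-bY_t}\le\mathbf E_te^{-bU}.\tag{9}$$
Therefore $Y_t\to U$ as $t\to1$, and the required suprema are integrable.

Finally, the drift of $e^{2aY}$ is at least $a^2e^{2aY}|Z|^2$. So $\int|Z|^2dt$ has finite mean when stopped at the first exit of $Y$ from any bounded interval. The paths of $Y$ are bounded, hence $\int_0^1|Z|^2dt<\infty$ almost surely. ∎

The next lemma is the main estimate. It bounds from below the probability that a gap between two solutions grows. Linearizing the generator by a change of measure is the usual method for bounded terminal values, where it is combined with the BMO theory of Kazamaki (1994). In place of that theory we use an explicit function of the value and the log-likelihood ratio.

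Let $h(d)=-\log(1-e^{-\kappa d})$ for $d>0$. This function is positive and decreasing.

**Lemma 8.** *Let $(Y,Z)$ and $(Y',Z')$ solve (7) with the same generator and possibly different terminal values, and put $D=Y-Y'$. For $u^-<u^+$ let $w=u^+-u^-$ and*
$$\mathcal B=\{D_1>0\}\cup\{\sup_tY_t\ge u^+\}\cup\{\inf_tY'_t\le u^-\},\qquad f(d)=Q\bigl(\{\sup_tD_t\ge d\}\cup\mathcal B\bigr).$$
*There is $C_0=C_0(a,b)$ such that, for $0<d\le d'$,*
$$f(d)\le f(d')\exp\Bigl\{C_0\bigl[1+w+e^{\kappa w}\bigl(h(d)-h(d')\bigr)\bigr]\Bigr\}.$$

*Proof.* Multiplying both solutions by $a+b$, we may assume $a+b=1$. Then $\kappa\le\min\{a,b,\frac14\}$.

*Step 1: inequalities for the generator.* For a vector $z$, let $\theta=\nabla g(z)$ and define $\hat\beta$ by $\theta\cdot z-g(z)=\hat\beta|z|^2/2$, with $\hat\beta=0$ if $z=0$. By (6), $\hat\beta\in[-b,a]$.

Also by (6), the function $G(z)=g(z)+b|z|^2/2$ is convex with a 1-Lipschitz gradient. Such functions satisfy
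$$G(0)-G(z)+\nabla G(z)\cdot z\ge\tfrac12|\nabla G(z)-\nabla G(0)|^2$$
(Nesterov, 2004, Theorem 2.1.5). Thus $|\theta+bz|^2\le(b+\hat\beta)|z|^2$. Convexity gives $z\cdot(\theta+bz)\ge0$. Arguing in the same way for $a|z|^2/2-g(z)$, we obtain
$$\theta\cdot(\theta+bz)\le(b+\hat\beta)|z|^2,\qquad\theta\cdot(\theta-az)\le(a-\hat\beta)|z|^2,\qquad|\theta|\le2|z|.\tag{10}$$

*Step 2: a test function.* For a function $J(v,\ell)$, put
$$\mathcal LJ=(J_{vv}+\hat\beta J_v)|z|^2+2J_{v\ell}\,\theta\cdot z+(J_{\ell\ell}+J_\ell)|\theta|^2.$$
Let $\gamma=\kappa/32$. For a parameter $n>0$, let
$$\psi(\ell)=\frac1{1+e^{\gamma(\ell-n)}},\qquad\Psi(\ell)=\int_\ell^\infty\psi=\frac1\gamma\log\bigl(1+e^{\gamma(n-\ell)}\bigr).$$
The ratio $r=-\psi'/\psi$ lies in $[0,\gamma]$, and $|\psi''|\le r\psi$. Hence $-2r\psi\le\psi''+\psi'\le0$. By (10),
$$\mathcal L(e^{bv}\psi)\ge e^{bv}\psi\bigl[b(b+\hat\beta)|z|^2-2r\,\theta\cdot(\theta+bz)\bigr]\ge\tfrac\kappa2(b+\hat\beta)e^{bv}\psi|z|^2,$$
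$$\mathcal L(e^{-av}\psi)\ge e^{-av}\psi\bigl[a(a-\hat\beta)|z|^2-2r\,\theta\cdot(\theta-az)\bigr]\ge\tfrac\kappa2(a-\hat\beta)e^{-av}\psi|z|^2,$$
$$\mathcal L(-\psi\log\cosh v)\ge\bigl[-\operatorname{sech}^2v-\hat\beta\tanh v-\tfrac\kappa8\bigr]\psi|z|^2.$$

Choose $v_0>0$ with $\tanh v_0\ge3/4$ and $\operatorname{sech}^2v_0\le\kappa/8$. There are two cases.

- If $v\ge v_0$ and $\hat\beta\le-b/2$, or if $v\le-v_0$ and $\hat\beta\ge a/2$, the last bracket is at least $\kappa/8$.
- Otherwise that bracket is at least $-3$, and $(b+\hat\beta)e^{bv}+(a-\hat\beta)e^{-av}\ge c_0:=\min\{e^{-v_0},\kappa/2\}$.

Put $\eta=\kappa c_0/12$ and
$$\varphi(v)=e^{bv}+e^{-av}-\eta\log\cosh v.$$
Then $\varphi\ge0$, and in both cases $\mathcal L(\varphi\psi)\ge\frac{\eta\kappa}8\psi|z|^2$. Moreover $\mathcal L\Psi\ge-\psi|\theta|^2\ge-4\psi|z|^2$. With $c_1=\eta\kappa/32$, it follows that
$$J(v,\ell)=\varphi(v)\psi(\ell)+c_1\Psi(\ell)\quad\text{satisfies}\quad\mathcal LJ\ge0.\tag{11}$$

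*Step 3: a small increase of the gap.* Let $0<d<w$, $\rho=\min\{d,1\}$ and $0<\delta\le\rho/16$. Set
$$K=2e^{\kappa(w-d+1)},\qquad n=n_0+\frac{\log K}\gamma+\frac{16K\delta}{c_1\rho},\qquad n_0=\frac2{c_1}+2+\frac2\gamma.$$
We claim that
$$f(d+\delta)\ge e^{-3n}f(d).\tag{12}$$

Let $\tau_0$ be the first time at which $D=d$, and let
$$A=\{\tau_0\le1,\ Y_{\tau_0}<u^+,\ Y'_{\tau_0}>u^-\}.$$
By continuity, $f(d)=Q(A)+Q(\mathcal B\setminus A)$. We may assume $Q(A)>0$. On $A$, put $\theta_t=\nabla g(t,Z'_t)$ and
$$\ell_t=\int_{\tau_0}^t\theta\cdot dW-\frac12\int_{\tau_0}^t|\theta|^2ds.$$
Let $\tau$ be the first time $t\ge\tau_0$ at which one of the following holds:
$$D_t=d-\rho,\quad D_t=d+\delta,\quad Y_t=u^+,\quad Y'_t=u^-,\quad\ell_t=2n,\quad t=1.$$
Inside $A$, define $E_0=\{D_\tau=d-\rho\}$, $E_1=\{\ell_\tau<2n\}$ and $E=E_1\setminus E_0$. Since $d-\rho\ge0$, the event $E$ is contained in $\{\sup_tD_t\ge d+\delta\}\cup\mathcal B$. It therefore suffices to show that $Q(E|A)\ge e^{-3n}$.

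The stopped process $e^\ell$ is a bounded martingale, so $dP=e^{\ell_\tau}dQ(\cdot|A)$ defines a probability. By Girsanov's theorem, there is a $P$-Brownian motion $\widetilde W$ such that, on $[\tau_0,\tau]$,
$$dD=-\bigl[g(Z)-g(Z')-\theta\cdot(Z-Z')\bigr]dt+(Z-Z')\cdot d\widetilde W,$$
$$dY'=\tfrac12\hat\beta|Z'|^2dt+Z'\cdot d\widetilde W,\qquad d\ell=\tfrac12|\theta|^2dt+\theta\cdot d\widetilde W.$$
By (6), $e^{aD}$ is a bounded $P$-submartingale on this interval. Thus $1\le P(E_0)e^{-a\rho}+(1-P(E_0))e^{a\delta}$, and
$$P(E_0)\le\frac{1-e^{-a\delta}}{1-e^{-a\rho}}\le\frac{2\delta}\rho\le\frac18\min\Bigl\{1,\frac{c_1n}K\Bigr\}.$$

On $[\tau_0,\tau]$ we have $u^-\le Y'\le u^+-d+1$, so a larger gap leaves less room for $Y'$. Put $m=u^-+\kappa(w-d+1)/a$. Since $\kappa/a+\kappa/b=1$, we get $\varphi(Y'-m)\le K$.

The $P$-drift of $J(Y'-m,\ell)$ is $\frac12\mathcal LJ$ with $z=Z'$, and this is nonnegative by (11). Equivalently, $e^\ell J(Y'-m,\ell)$ is a local $Q$-submartingale. It is bounded, so optional stopping applies. We have $(n-\ell)^+\le\Psi(\ell)\le(n-\ell)^++1/\gamma$, $(n-\ell)^+\le n+e^{-\ell}$ and $\mathbf E_Pe^{-\ell_\tau}=1$. Therefore
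$$c_1n\le\mathbf E_PJ(Y'_\tau-m,\ell_\tau)\le(K+c_1n)P(E_1)+Ke^{-\gamma n}+c_1(1+1/\gamma).$$
By the choice of $n$, the last two terms add up to at most $c_1n/2$. Hence $P(E_1)\ge\frac14\min\{1,c_1n/K\}$, and
$$P(E)\ge\frac18\min\Bigl\{1,\frac{c_1n}K\Bigr\}\ge\frac1{8K}\ge e^{-n}.$$
The density of $P$ is at most $e^{2n}$, which proves (12).

*Step 4: iteration.* The function $f$ is constant on $[w,\infty)$, so we may assume $d<d'\le w$. By (12), a step from $d$ to $d+\delta$ loses a factor of at most $\exp\{C(\log K+K\delta/\rho)\}$.

Go from $d$ to $d'$ in steps of size $\rho/16$, recomputing $\rho$ and $K$ each time, with a possibly shorter last step. In a full step, $\log K\le K=16K\delta/\rho$. In the last step, $\log K\le C(1+w)$. Within a step starting at $d$,
$$-h'(u)=\frac\kappa{e^{\kappa u}-1}\ge\frac{\kappa e^{-\kappa(d+1)}}\rho,$$
so $K\delta/\rho\le Ce^{\kappa w}(h(d)-h(d+\delta))$. These terms telescope, and the lemma follows. ∎

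**Lemma 9.** *Let $\mu$ be regular and $1\le N\le\infty$. Let $Y,Y'$ solve (7) with the same generator and with $\mu$-dominated terminal values satisfying $Q(U\ne U')\le e^{-N}$. Then $|Y_0-Y'_0|\le Ce^{-cS_N}$, where $c,C>0$ depend only on $\mu,a,b$. If $N=\infty$ and $S_\infty=\infty$, then $Y=Y'$.*

*Proof.* Markov's inequality for $\mu$ gives $e^{aq_k^+}+e^{-bq_k^-}\le Ce^{k/p}$. For $1\le p'<p$, it follows that
$$\mathbf E[e^{p'aU};U>q_k^+]\le\sum_{i\ge k}e^{-i}e^{p'aq_{i+1}^+}\le C_{p'}e^{-(1-p'/p)k}.\tag{13}$$
The lower tail is bounded in the same way, as are both tails of $U'$.

By (6), $e^{aY}$ and $e^{-bY}$ are local submartingales. They are dominated, so (9) holds for $Y$, and likewise for $Y'$. In particular $|Y_0|,|Y'_0|\le C$, and
$$e^{aY_t}\le e^{aq_k^+}+\mathbf E_t[e^{aU};U>q_k^+].$$
Doob's maximal inequality, applied to this bound and to its counterpart for $Y'$, gives
$$Q(\sup_tY_t\ge q_k^++1)+Q(\inf_tY'_t\le q_k^--1)\le Ce^{-(1-1/p)k}.$$
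Fix an integer $j\ge4/(1-1/p)$, and take $u^\pm=q_{jn}^\pm\pm1$ in Lemma 8. There is $n_1=n_1(\mu,a,b)\ge2$ such that $Q(\mathcal B)\le2e^{-3n}$ for all integers $n$ with $n_1\le n\le N/3$.

Let $d_n$ be the largest real $d$ with $Q(\sup_tD_t\ge d)\ge e^{-n}$. This sequence is nondecreasing. Suppose that $d_n>0$ and $n_1\le n\le N/3$. Then $f(d_n)\ge e^{-n}$, while $f(d')\le3e^{-3n}$ for $d'>d_{3n}$. Letting $d'\downarrow d_{3n}$ in Lemma 8 gives
$$n\le C_0\bigl[3+w_{jn}+e^{\kappa(w_{jn}+2)}\bigl(h(d_n)-h(d_{3n})\bigr)\bigr].$$
Either $C_0(3+w_{jn})\le n/2$ and this term can be absorbed on the left, or $w_{jn}>n/(2C_0)-3$. In both cases
$$ne^{-\kappa w_{jn}}\le C\bigl(h(d_n)-h(d_{3n})\bigr)+Cne^{-\kappa n/(2C_0)}.$$

Suppose $d_{n_*}>0$ for some $n_*\ge n_1$. Sum the last inequality over $n=n_*,3n_*,9n_*,\dots$ up to $N/3$. Since $w_i$ is nondecreasing,
$$\sum_{jn\le i<3jn}e^{-\kappa w_i}\le2jn\,e^{-\kappa w_{jn}}.$$
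These blocks cover every index from $jn_*$ to $N$. Hence
$$S_N\le jn_*+Ch(d_{n_*})+C.\tag{14}$$

If $D_0>0$, take $n_*=n_1$ and note that $d_{n_1}\ge D_0$. Then (14) gives $1-e^{-\kappa D_0}\le Ce^{-cS_N}$. Since $D_0\le C$, we obtain $D_0\le Ce^{-cS_N}$.

If $N=\infty$ and $S_\infty=\infty$, then (14) is impossible. So $d_n\le0$ for all $n$, which means that $\sup_tD_t\le0$ almost surely. Exchanging $Y$ and $Y'$ completes both claims. ∎

### A.3 Proof of Theorem 4

Part 1 follows from Lemmas 7 and 9.

For part 2, first let $\mu$ be bounded, so that $S_N\ge cN$. Choose $k$ and $u\in\{q_k^-,q_k^+\}$ with $u\ne q(\frac12)$. On a single chance node, let $U\equiv q(\frac12)$. Let $U'$ equal $u$ on a branch of probability $e^{-N-k}$, and $q(\frac12)$ on the other. Both utilities are $\mu$-dominated, and their values differ by a constant times $e^{-N}$.

Now let $\mu$ be unbounded, so that $w_n\to\infty$. We adapt the continued fraction of the introduction. Put $\Delta=1+2/a$ and
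$$m_n=q_n^-+\frac{\kappa w_n}a=q_n^+-\frac{\kappa w_n}b,\qquad m'_n=\max\{m_n,m_{n+1}\}+\Delta.$$
Choose $k$ with $e^{b\Delta-\kappa w_k}\le\frac12$.

The tree has a *spine* $\varepsilon,A_k,B_k,A_{k+1},B_{k+1},\dots$, and each spine node has one side child.

- The root is a chance node. It moves to $A_k$ with probability $e^{-2k-2}$, and its side child is $O$.
- The node $A_n$ has inverse temperature $a$ and side child $L_n^-$.
- The node $B_n$ has inverse temperature $-b$ and side child $L_n^+$.

All nodes off the spine are fair chance nodes.

Suppose the side children $L_n^\pm$ have values $\lambda_n^-\le q_n^-$ and $\lambda_n^+\ge q_{n+1}^+$. Then
$$\lambda_n^-<m_n<m'_n,\qquad m_{n+1}<m'_n,\qquad\lambda_n^+-m'_n\ge\kappa w_n/b-\Delta>0.$$
By the intermediate value theorem, we can choose positive base probabilities at $A_n$ and $B_n$ so that (3) holds with $V(A_n)=m_n$ and $V(B_n)=m'_n$. This choice forces $Q(B_n|A_n)\le e^{-a(m'_n-m_n)}\le e^{-2}$. Therefore
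$$Q(A_n)\le e^{-2n-2}.\tag{15}$$

Under the equilibrium policy $P$, the probability of leaving the spine at $A_n$ is at most $e^{a(\lambda_n^--m_n)}\le e^{-\kappa w_n}$. At $B_n$ it is at most $e^{-b(\lambda_n^+-m'_n)}\le e^{b\Delta-\kappa w_n}$. Both bounds are at most $\frac12$, so
$$P(A_N)\ge ce^{-CS_N}\qquad(N\ge k).\tag{16}$$

It suffices to treat $N\ge k$. Take $\lambda_n^-=q_n^-$ and $\lambda_n^+=q_{n+1}^+$. Let $U$ equal $q(\frac12)$ below $O$, $\lambda_n^\pm$ below $L_n^\pm$ for $n<N$, and $m_N$ below $A_N$. Let $U'=U+\mathbf 1_{A_N}$, and note that $m_N+1\le q_N^+$.

Both utilities have finite horizon. They take values outside $[q_i^-,q_i^+]$ only below nodes $A_n$ with $n\ge i$. By (15), they are $\mu$-dominated and differ with probability at most $e^{-N}$.

By (2), the difference of their solutions solves (3) with base law $P$ and utility $\mathbf 1_{A_N}$. The lower bound in Theorem 3 gives
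$$V'(\varepsilon)-V(\varepsilon)\ge-\frac1b\log\bigl(1-(1-e^{-b})P(A_N)\bigr)\ge\frac{1-e^{-b}}b\,P(A_N).$$
Part 2 now follows from (16). ∎

### A.4 Proof of Theorem 5

*Statement 1 implies statement 2.* Theorem 3 gives existence. Two solutions embed by Lemma 7, and the embedded processes agree by Lemma 9. Every node has positive base probability, so the solutions agree.

*Statement 2 implies statement 1.* Suppose $S_\infty<\infty$. Then $\mu$ is unbounded, and we use the whole infinite tree of Section A.3.

Let $\nu_n^-$ and $\nu_n^+$ be the images under $q$ of the uniform laws on $(0,e^{-n})$ and $(1-e^{-n-1},1)$. Take their means as $\lambda_n^-$ and $\lambda_n^+$. We have $\nu_n^\pm\le e^{n+1}\mu$ as measures, so (15) gives
$$\nu:=\sum_{n\ge k}\bigl(Q(L_n^-)\nu_n^-+Q(L_n^+)\nu_n^+\bigr)\le\sum_{n\ge k}e^{-n-1}\mu\le\mu.$$
The infinite spine is $Q$-null, so $\mu-\nu$ has mass $Q(O)$.

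A sequence of fair coin flips can generate any law on $\mathbb R$. We may therefore give $U$ the conditional law $\nu_n^\pm$ below $L_n^\pm$, and the conditional law $(\mu-\nu)/Q(O)$ below $O$. Set $U=0$ on the spine. Then $U$ has law $\mu$.

Put $V(x)=\mathbf E_Q[U|x]$ off the spine, $V(A_n)=m_n$ and $V(B_n)=m'_n$, and define $V(\varepsilon)$ by (3). Then (3) holds everywhere, and $V(x_{\le t})\to U$ almost surely. The supremum in (4), taken off the spine, is integrable by Doob's inequality. The nodes $A_n$ and $B_n$ contribute at most
$$\sum_nQ(A_n)\bigl(e^{aq_{n+1}^+}+e^{-bq_n^-}\bigr)\le C\sum_ne^{-2n+n/p}<\infty.$$
So $V$ is a solution.

By (16), its equilibrium law $P$ gives the infinite spine positive mass. For $\xi>0$, apply Theorem 3 with base law $P$ and with the utility equal to $\xi$ on the spine and $0$ elsewhere. We obtain a solution $D_\xi$ that takes values in $[0,\xi]$, vanishes off the spine, and tends to $\xi$ along it.

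By (2), each $V+D_\xi$ is a solution for $U$ under $Q$, and these solutions are distinct. The value at a spine node is a strictly increasing function of the value at the next one. Hence their values at the root are distinct too.

*Statements 2 and 3 are equivalent* by Theorem 3.

*Statements 2 and 4 are equivalent.* Let $V_T$ be the solutions for an approximation $(U_T)$. By dominated convergence, their outer bounds in Theorem 3 converge at each node to $\underline V$ and $\overline V$. Every subsequence of $(V_T)$ thus has a further subsequence that converges at all nodes. The limit satisfies (3) and lies between $\underline V$ and $\overline V$, so it is a solution. If the solution is unique, $V_T$ converges to it, and the policies converge by (5).

Conversely, let $V\ne V'$ be solutions. Take $U_T=V(x_{\le T})$ for even $T$ and $U_T=V'(x_{\le T})$ for odd $T$. This is an approximation by (4). Its solutions agree alternately with $V$ and $V'$ up to depth $T$, so they do not converge.

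*Equivalence of the laws.* Let $V$ be the unique solution and $P$ its equilibrium law. In the embedding of Lemma 7,
$$\log\frac{P(X_{\le k})}{Q(X_{\le k})}=\int_0^{t_k}\beta_s\,dY_s,$$
where $\beta_s$ is the current inverse temperature. This has a finite limit almost surely, because $\beta$ is bounded and $\int_0^1|Z|^2ds<\infty$. Hence $Q\ll P$.

Suppose that $Q(E)=0<P(E)$ for some event $E$. Theorem 3, with base law $P$ and utility $\mathbf 1_E$, gives a bounded solution $D$ with $D(\varepsilon)>0$. Since $Q\ll P$, it tends to zero $Q$-almost surely. Then $V+D$ is a second solution for $U$, a contradiction. Thus $P\ll Q$. ∎

### A.5 Proof of Theorem 6

If $S_\infty=\infty$, Lemma 9 gives $Y=Y'$ for any two solutions. Taking the quadratic variation of $Y-Y'$ gives $Z=Z'$ almost everywhere.

If $S_\infty<\infty$, apply Lemma 7 to the solutions $V+D_\xi$ of Section A.4. They yield solutions of (7) with generator $g_0$, a common terminal value of law $\mu$, and distinct initial values. The statement about exponential moments follows from (9) and Doob's inequality. ∎
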